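\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\PC}{\mathcal P}
\newcommand{\QC}{\mathcal Q}
\newcommand{\RC}{\mathcal R}
\newcommand{\FC}{\mathcal F}
\newcommand{\UC}{\mathcal U}
\newcommand{\VC}{\mathcal V}
\newcommand{\NC}{\mathcal N}
\newcommand{\HC}{\mathcal H}
\newcommand{\UB}{\mathbf U}
\newcommand{\VB}{\mathbf V}
\newcommand{\vv}{\mathbf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gq}{\Gamma_{\mathrm Q}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On comparison of sensors and non-improvability of output feedbacks in guaranteed control of tame systems}
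\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimization of the guaranteed result for a nonlinear control system whose state is not observed. One part of the disturbance ranges over a known $L_2$-compact set. The other part is an arbitrary measurable function with values in a compact set. Either part may be absent. The system and the sensors are tame (for instance, semialgebraic or real analytic), and the measurement errors tend to zero. We prove that a sensor $h$ is at least as good as a sensor $g$, for all time intervals, compact constraints and continuous costs, if and only if every controlled invariant manifold of the doubled system that equalizes the two $h$-signals also equalizes the two $g$-signals. No rank conditions are needed, and for semialgebraic data with rational coefficients the criterion is decidable. When the whole disturbance is compactly constrained, we obtain a necessary and sufficient condition for output feedbacks to attain the result of quasi-strategies, which know the initial state and the current disturbance. For input-affine systems with smooth independent input fields we find the sharp number of generic polynomial sensors that replace the state.
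\end{abstract}

\section{Introduction}

In the theory of guaranteed control \cite{KS,SC} one minimizes the worst value that a disturbance can give to a cost functional. The optimal guaranteed result depends on what the controller observes. A class of strategies is called non-improvable if additional information does not lower this result. Our subject is the general form of this question: given two sensors, when can the first replace the second in every control problem?

Kryazhimskii \cite{Kry} discovered that observation of the disturbance may be worthless if the disturbance lies in an $L_2$-compact set. Under an injectivity condition, full-memory strategies then attain the result of quasi-strategies. Serkov \cite{Ser} removed that condition for continuous functionals of the motion, by inserting short test controls into the useful control; see also \cite{GS}. In these works the whole state is measured. For incomplete measurements, information sets \cite{BR} and control packages \cite{Os} turn a given problem into an equivalent one. Constructive solutions by packages are known for linear systems with finitely many initial states \cite{KO,Mak}.

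A related line of work concerns observability. Linear systems with unknown inputs were treated in \cite{BM}. Martinelli \cite{Mar} gives an algorithm for weak local observability of smooth input-affine systems whose unknown inputs are analytic in time. For analytic systems without disturbances, Sussmann \cite{Sus} proved that a generic input distinguishes all distinguishable states. High-frequency signal injection is used in \cite{CJMMR} to obtain an additional ``virtual'' output. For guaranteed control one needs a global statement that admits measurable disturbances and singularities, and that remains valid in closed loop.

Theorem \ref{t1} answers the comparison question for tame systems. It is a counterpart, for guaranteed control, of Blackwell's comparison of experiments \cite{Bl}. The only obstruction to replacing one sensor by another is a finite-dimensional object, which we call a mask, and a procedure of $2n+2$ steps detects it, $n$ being the state dimension. The theorem covers compactly constrained disturbances, the unconstrained disturbances of differential games, and their combinations. Theorem \ref{t2} characterizes the sensors for which output feedbacks are non-improvable against known compact constraints. Theorem \ref{t3} counts the generic sensors that replace the state of a nondegenerate input-affine system. Unlike in \cite{Kry,Ser}, the controller knows the compact constraint, or at least a countable family containing it. Example \ref{e3} shows that under incomplete observation this assumption cannot be dropped.

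The proof starts from the test controls of \cite{Ser}. By Baire's theorem, every control is arbitrarily close to one that performs tests on all time scales. Under such a control, a relation between two indistinguishable motions can be differentiated along every control value, although the disturbances are only measurable. Each differentiation either reveals a mask or confines the pair of motions to a set of smaller dimension. Masks are close to the bisimulation relations of \cite{vdS}. Subanalytic geometry was used to pass from measurable to regular inputs in \cite{GK}, and the counting in Theorem \ref{t3} follows the transversality arguments of \cite{Ae,GK,Son}.

\section{Definitions}

Let the motion be governed by the equation
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t),v(t),w(t)),\qquad t\in T=[t_0,\vartheta],\quad x(t)\in\R^n,
\end{equation}
with a control $u(t)\in\PC$ and disturbances $v(t)\in\QC$, $w(t)\in\RC$. The sets $\PC,\QC,\RC$ are nonempty compact subsets of Euclidean spaces, and $\PC$ has at least two points. The function $f$ is continuous, locally Lipschitz in $x$ uniformly in the other arguments, and $\|f\|\le \mathrm{const}\,(1+\|x\|)$. The disturbance $v$ will obey a functional constraint, and $w$ will not. A disturbance is \emph{absent} if its set of values is a point. With $w$ absent, \eqref{sys} is the system of \cite{Ser}.

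Let $I=[t_*,t^*]\subseteq T$, $t_*<t^*$. Denote by $\UC_I$ and $\VC_I$ the sets of measurable functions from $I$ to $\PC$ and $\QC$, identified when equal almost everywhere. They are complete in the $L_1$ metric, which gives the same topology as the $L_2$ metric. A \emph{problem} is a triple $(I,S,\gamma)$. Here $S\subset\R^n\times\VC_I$ is a nonempty compact set of admissible pairs $(x(t_*),v(\cdot))$, and the \emph{cost} $\gamma:C(I;\R^n)\times\UC_I\times\VC_I\to\R$ is continuous.

A \emph{sensor} is a continuous map $h:T\times\R^n\times\PC\times\QC\to\R^r$. The \emph{state sensor} $(t,x,u,v)\mapsto x$ is denoted by $\mathrm x$. For a partition $\Delta=(\tau_i)_{i\in0..N}$ of $I$ put $I_i=[\tau_i,\tau_{i+1}]$. An \emph{$h$-feedback} $\UB$ consists of a partition and maps
$$
\UB_i:L_1([t_*,\tau_i];\R^r)\to\UC_{I_i},\qquad i\in0..(N-1),
$$
the map $\UB_0$ being constant. A \emph{process with error $\eta$} under $\UB$ is a solution of \eqref{sys} on $I$, with $(x(t_*),v(\cdot))\in S$ and measurable $w(\cdot)$, such that for some signal $y(\cdot)$
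$$
u|_{I_i}=\UB_i(y|_{[t_*,\tau_i]})\ \text{ for all }i,\qquad
\int_I\|y(t)-h(t,x(t),u(t),v(t))\|\,dt\le\eta .
$$
Let $\Gamma_h(\UB,\eta)$ be the supremum of $\gamma(x,u,v)$ over these processes. The \emph{optimal guaranteed result} for the sensor $h$ is
$$
\Gamma_h=\inf_{\UB}\ \inf_{\eta>0}\Gamma_h(\UB,\eta).
$$

We also use generalized disturbances \cite{Wa}. Let $\NC_I$ be the set of measurable maps $t\mapsto\nu_t$ from $I$ to the probability measures on $\RC$, with its weak topology. It is compact and metrizable, and the ordinary functions $w(\cdot)$ are dense in it. A \emph{scenario} is an element $s=(z,v,\nu)$ of the compact set $\Sigma=S\times\NC_I$. Together with $u\in\UC_I$ it determines the motion $x(\cdot)$ that starts at $z$ and solves \eqref{sys} with $f$ averaged over $\nu_t$. By Filippov's lemma, as $\nu$ varies these motions are exactly the solutions, starting at $z$, of
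$$
\dot x(t)\in\FC(t,x(t),u(t),v(t)),\qquad \FC(t,x,u,v)=\co f(t,x,u,v,\RC).
$$
Put $J(s,u)=\gamma(x,u,v)$ and $y^h(s,u)=h(\cdot,x(\cdot),u(\cdot),v(\cdot))\in L_1(I;\R^r)$. By Gronwall's lemma the motion is continuous on $\Sigma\times\UC_I$, and hence so are $J$ and $y^h$. The set of all motions is relatively compact in $C(I;\R^n)$.

Suppose for this paragraph that $w$ is absent. A cost $\gamma(x,u)$ not depending on $v$ is \emph{regular} if it is bounded and uniformly continuous on $X\times\UC_I$ for every compact $X\subset C(I;\R^n)$. Every continuous functional of the motion alone is regular. A \emph{quasi-strategy} \cite{SC} is a map $\alpha:\VC_I\to\UC_I$ such that, for each $\tau$, the restriction of $\alpha(v)$ to $[t_*,\tau]$ depends only on that of $v$. The optimal guaranteed result of quasi-strategies at $z$ is
$$
\Gq(z)=\inf_\alpha\sup_{v\in\VC_I}\gamma\bigl(x(\cdot;z,\alpha(v),v),\alpha(v)\bigr).
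$$

Finally, fix an o-minimal structure on the real field; its sets and maps are called \emph{definable}. The data are \emph{tame} if $\PC,\QC,\RC$ are definable and so are the restrictions of $f$ and of the sensors to $\{\|x\|\le\rho\}$, for every finite $\rho$. Semialgebraic data are tame. So are real analytic or continuous subanalytic maps with subanalytic $\PC,\QC,\RC$. A set described by a first-order formula in definable sets is definable. We need three further standard facts \cite{vdD,DM}. Manifolds are embedded and have no boundary, and $\Tan(M,\xi)$ is the tangent space.
\begin{itemize}
\item[(T1)] The dimension of a definable set is preserved by closure, and the dimension of a finite union is the largest of the dimensions. We put $\dim\varnothing=-1$.
\item[(T2)] For a nonempty definable $D$, let $\reg D$ be the set of its points near which $D$ is a $C^1$ manifold of dimension $\dim D$, and let $\sing D=D\setminus\reg D$. These sets are definable and $\dim\sing D<\dim D$. A definable subset of $\reg D$ of dimension $\dim D$ has interior points in $\reg D$.
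\item[(T3)] Let a definable set-valued map have nonempty values on a nonempty definable $C^1$ manifold, and let $1\le k<\infty$. Then some nonempty definable open subset of the manifold is of class $C^k$ and carries a definable $C^k$ selection of the map.
\end{itemize}

\section{Comparison of sensors and non-improvability of output feedbacks}

Think of two copies of system \eqref{sys} driven by one control. The disturbances try to keep the two signals equal. A compactly constrained disturbance cannot follow fast tests, so it must choose one value for all control values. An unconstrained disturbance may answer each control value separately. The following definition expresses this order of moves.

For $\xi=(t,x,x')$, $p\in\PC$, $\vv=(v,v')\in\QC^2$ and a sensor $h$ put
\begin{gather*}
\Phi(\xi,p,\vv)=\{1\}\times\FC(t,x,p,v)\times\FC(t,x',p,v'),\\
[h](\xi,p,\vv)=\|h(t,x,p,v)-h(t,x',p,v')\|.
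\end{gather*}
A \emph{mask} of $h$ is a nonempty $C^1$ manifold $M\subset T\times\R^{2n}$ with a continuous map $\vv:M\to\QC^2$ such that, for all $\xi\in M$ and $p\in\PC$,
\begin{equation}\label{mask}
\Phi(\xi,p,\vv(\xi))\cap\Tan(M,\xi)\ne\varnothing,\qquad [h](\xi,p,\vv(\xi))=0 .
\end{equation}

Let $h,g$ be sensors and let the data be tame. Put $G(\xi,\vv)=\max_{p\in\PC}[g](\xi,p,\vv)$. For $\rho>0$ define closed definable sets $D_0\supseteq D_1\supseteq\dots$ by
\begin{equation}\label{alg}
D_0=\{(t,x,x'):t\in T,\ \|x\|\le\rho,\ \|x'\|\le\rho\},\qquad D_{k+1}=\sing D_k\cup\cl E_k .
\end{equation}
Here $E_k$ is the set of $\xi\in\reg D_k$ for which there is $\vv\in\QC^2$ with $G(\xi,\vv)>0$ and
\begin{equation}\label{Ek}
\Phi(\xi,p,\vv)\cap\Tan(\reg D_k,\xi)\ne\varnothing,\qquad[h](\xi,p,\vv)=0\qquad\text{for all }p\in\PC .
\end{equation}
If $D_k$ is empty, so is $D_{k+1}$.

\begin{theorem}\label{t1}
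Let system \eqref{sys} and the sensors $h,g$ be tame. The following conditions are equivalent.
\begin{itemize}
\item[\rm(i)] $\Gamma_h\le\Gamma_g$ in every problem $(I,S,\gamma)$.
\item[\rm(ii)] Every mask of $h$ is a mask of $g$.
\item[\rm(iii)] $D_{2n+2}=\varnothing$ for every $\rho>0$.
\item[\rm(iv)] For all $I$ and $S$ there is a dense $G_\delta$ set of controls $u\in\UC_I$ such that, for all $s,s'\in\Sigma$, the equality $y^h(s,u)=y^h(s',u)$ implies $y^g(s,u)=y^g(s',u)$.
\end{itemize}
For semialgebraic data given by formulas with rational coefficients these conditions are algorithmically decidable.
\end{theorem}

Call a sensor \emph{complete} if all its masks lie in the diagonal $\{x=x'\}$. By Theorem \ref{t1}, a tame sensor of a tame system is complete exactly when it can replace the state sensor in every problem.

\begin{theorem}\label{t2}
Let system \eqref{sys} and the sensor $h$ be tame, and let $w$ be absent. Then $h$ is complete if and only if the $h$-feedbacks are non-improvable in the following sense. For every interval $I$, nonempty compact sets $G_0\subset\R^n$ and $\VB\subset\VC_I$, regular cost $\gamma$ and $\eps>0$, there are an $h$-feedback and $\eta>0$ such that, for $S=G_0\times\VB$, all its processes with error $\eta$ satisfy
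$$
\gamma(x,u)\le\Gq(x(t_*))+\eps .
$$
\end{theorem}

Thus the controller attains the result of quasi-strategies at the actual initial state without being told that state.

\begin{remark}
Suppose that $h$ is complete and that the controller only knows a sequence of compact sets $\VB_k$, one of which is the actual constraint. The sets of disturbances of variation at most $k$ are an example. Applying Theorem \ref{t2} to $\VB_1\cup\dots\cup\VB_k$ with $\eps=1/k$ gives one sequence of feedbacks that serves all these constraints in the limit.
\end{remark}

To see how often completeness holds, consider the systems
\begin{equation}\label{aff}
\dot x=f_0(t,x,v)+\sum_{j=1}^m u_j\,b_j(t,x,\theta)+\sum_{l=1}^e w_l\,c_l(t,x),\qquad\theta=(v_1,\dots,v_d),
\end{equation}
where $m\ge1$ and $d,e\ge0$. We call such a system \emph{nondegenerate} if the affine hull of $\PC$ is $\R^m$, the fields $b_j,c_l$ are $C^\infty$ for all real values of their arguments, and the vectors $b_1,\dots,b_m,c_1,\dots,c_e$ are linearly independent for all $t\in T$, $x\in\R^n$, $v\in\QC$. Let $\HC$ be the space of polynomial maps $\R^n\to\R^r$ of degree at most $L$, where $r\ge1$ and $L\ge4n+5$.

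\begin{theorem}\label{t3}
If system \eqref{aff} is tame and nondegenerate and
\begin{equation}\label{count}
r>2e+2d/m,
\end{equation}
then Lebesgue almost every $h\in\HC$ is complete. If \eqref{count} fails, there is a tame nondegenerate polynomial system \eqref{aff} with $n=r+m+e$ for which no sensor in some nonempty open subset of $\HC$ is complete.
\end{theorem}

An unconstrained disturbance channel therefore costs two sensors, and a compactly constrained parameter of the control fields costs $2/m$ sensors. Compactly constrained disturbances that enter only the drift cost nothing.

\begin{example}
The example of \cite{Ser} is
$$
\dot x_1=u_1v_1,\quad\dot x_2=x_1^+u_2v_2,\qquad |u_i|\le1,\quad v_i\in\{-1,1\},\quad T=[0,1],
$$
with $x_1^+=\max\{0,x_1\}$ and $\gamma=x_2(1)$. Take $h=x_1^2+x_2$. On a mask $h(x)=h(x')$. Differentiation along the tangent vectors in \eqref{mask} gives $x_1v_1=x_1'v_1'$ and $x_1^+v_2=(x_1')^+v_2'$. Hence $x_1=x_1'$, and then $x_2=x_2'$. So this scalar sensor attains $\Gq(0)=-1/2$ up to any $\eps>0$, for every known compact constraint.
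\end{example}

\begin{example}
Let $\dot x=\mathbf e_1u+v$ with $n\ge2$, $|u|\le1$, $\|v\|\le1$, where $\mathbf e_1$ is the first basis vector. Take
$$
h=x_1^n+x_2x_1^{n-2}+x_3x_1^{n-3}+\dots+x_n .
$$
The vector $(0,\mathbf e_1,\mathbf e_1)$ is tangent to every mask. So on a mask $\partial_1^kh(x)=\partial_1^kh(x')$ for all $k$. The case $k=n-1$ gives $x_1=x_1'$, and the other cases give $x=x'$. Thus $h$ is complete.

Now let the same disturbance be unconstrained. It can then cancel the control, and every segment $(t_0,\vartheta)\times\{(z,z')\}$ with $h(z)=h(z')$ is a mask. A complete sensor $h(x)$ must now be injective, so it has at least $n$ components.
\end{example}

\begin{example}\label{e3}
In Theorem \ref{t2} one sequence of feedbacks need not serve all compact constraints. Let $I=[0,1]$, $|u|\le1$, $|v_i|\le4$, and
$$
\dot x_1=ux_2+v_1,\quad\dot x_2=ux_3+v_2,\quad\dot x_3=0,\quad\dot x_4=u,\qquad h=(x_1,x_4).
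$$
On a mask, $x_1=x_1'$ implies $x_2=x_2'$, which implies $x_3=x_3'$. So $h$ is complete. For $\gamma=x_3(1)x_4(1)$ and $z^\pm=(0,0,\pm1,0)$ we have $\Gq(z^\pm)=-1$.

Take any sequence of $h$-feedbacks. Let $u_k$ be the control that the $k$-th feedback produces from the exact signal when $x(0)=z^+$ and $v=0$. Along a subsequence, $u_k\to\bar u$ weakly in $L_2$. The admissible disturbances
$$
v^k(t)=\Bigl(2u_k(t)\int_0^t(u_k-\bar u)\,ds,\ \ 2\bar u(t)\Bigr)
$$
then converge in $L_2$. Together with their limit and $0$ they form a compact set $\VB$. Under $u_k$ the scenarios $(z^-,v^k)$ and $(z^+,0)$ have the same signal and opposite costs. Hence infinitely many of the feedbacks guarantee nothing below $0$ on $\{z^+,z^-\}\times\VB$.
\end{example}

\begin{remark}
Tameness cannot be replaced by $C^\infty$ smoothness. Let $n=1$, $f=0$, $\QC=[0,1]$, and let $\bar v:T\to\QC$ be increasing with a dense set of jumps. Let a smooth function $\psi(t,v)$ vanish exactly on the closure of the graph of $\bar v$. This closure has no continuous selection over any interval, so $h=(v,x\psi(t,v))$ is complete. Yet under $\bar v$ the signal carries no information on $x$.
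\end{remark}

\section{Proof of Theorem \ref{t1}}

For paths $x,x'$ and disturbances $v,v'$ we write $\xi(t)=(t,x(t),x'(t))$ and $\vv(t)=(v(t),v'(t))$.

\begin{lemma}\label{ltest}
Let $X\subset C(I;\R^n)$ and $\VB\subset\VC_I$ be compact, and let $\Psi:T\times\R^{2n}\times\PC\times\QC^2\to[0,\infty)$ be continuous. There is a dense $G_\delta$ set of controls $u\in\UC_I$ such that, for all $x,x'\in X$ and $v,v'\in\VB$,
$$
\Psi(\xi(t),u(t),\vv(t))=0\ \text{a.e.}\quad\Longrightarrow\quad\max_{p\in\PC}\Psi(\xi(t),p,\vv(t))=0\ \text{a.e.}
$$
\end{lemma}

\begin{proof}
For $\sigma=(x,x',v,v')\in X^2\times\VB^2$ put $\ell(\sigma,u)=\int_I\Psi(\xi(t),u(t),\vv(t))\,dt$. This function is jointly continuous. Fix an integer $j\ge1$ and a point $p$ of a countable dense subset of $\PC$, regarded as a constant control. The set $Z=\{\sigma:\ell(\sigma,p)\ge1/j\}$ is compact. Therefore
$$
O_{p,j}=\{u\in\UC_I:\ell(\sigma,u)>0\text{ for all }\sigma\in Z\}
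$$
is open.

To prove that it is dense, take $u\in\UC_I$ and $\eps\in(0,1)$. Divide $I$ into $k$ equal intervals, and let $Y_k$ be the union of their final parts of relative length $\eps$. Let $u_k=p$ on $Y_k$ and $u_k=u$ elsewhere. Then $\|u_k-u\|_{L_1}\le\eps|I|\diam\PC$. For continuous $\varphi$ we have
$$
\int_{Y_k}\varphi\,dt\to\eps\int_I\varphi\,dt\qquad(k\to\infty).
$$
These functionals have norm at most $1$ on $L_1(I)$. So the convergence holds on all of $L_1(I)$, and it is uniform on compact subsets. The functions $\Psi(\xi(\cdot),p,\vv(\cdot))$, $\sigma\in Z$, form such a subset. Hence for large $k$ we have $\ell(\sigma,u_k)\ge\eps/(2j)$ for all $\sigma\in Z$, and $u_k\in O_{p,j}$.

By Baire's theorem the intersection of all the sets $O_{p,j}$ is dense. If $u$ belongs to it and $\ell(\sigma,u)=0$, then $\ell(\sigma,p)=0$ for a countable dense set of points $p$. Continuity in $p$ completes the proof.
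\end{proof}

\begin{lemma}\label{ldim}
If $D_{2n+2}\ne\varnothing$ for some $\rho$, then $h$ has a definable mask $(M,\vv)$ with $M\subseteq D_0$ and $G(\xi,\vv(\xi))>0$ for all $\xi\in M$.
\end{lemma}

\begin{proof}
Since $\dim D_0=2n+1$, there is $k$ with $\dim D_{k+1}=\dim D_k\ge0$. By (T1) and (T2), $\dim E_k=\dim D_k$, and $E_k$ has nonempty interior in $\reg D_k$. On this interior consider the set of all $\vv$ that satisfy \eqref{Ek} and $G(\xi,\vv)>0$. By (T3) it has a definable continuous selection on a smaller open subset $M$. This is the required mask.
\end{proof}

\begin{lemma}\label{lrec}
Condition {\rm(iii)} implies {\rm(iv)}.
\end{lemma}

\begin{proof}
Let $X$ be the closure of the set of motions for all scenarios and controls, and let $\VB$ be the projection of $S$ to $\VC_I$. Choose $\rho$ that bounds all elements of $X$. For each nonempty $D_k$ define a function on $D_k\times\PC\times\QC^2$ by
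$$
\psi_k(\xi,p,\vv)=\min\{1,\dist(\xi,\sing D_k)\}\cdot\min\bigl\{1,\dist\bigl(\Phi(\xi,p,\vv),\Tan(\reg D_k,\xi)\bigr)\bigr\}
$$
for $\xi\in\reg D_k$, and by $\psi_k=0$ for $\xi\in\sing D_k$. Here the distance between two sets is the infimum of the distances between their points, and $\dist(\xi,\varnothing)=\infty$. The set $\sing D_k$ is closed, so the first factor is positive on $\reg D_k$. The second factor is continuous there, and it vanishes exactly when the two sets meet. It follows that $\psi_k$ is continuous. Extend it by Tietze's theorem to a continuous nonnegative function on $T\times\R^{2n}\times\PC\times\QC^2$.

Apply Lemma \ref{ltest} to the function $[h]$ and to each of the functions $G\psi_k$. Let $u$ lie in all the resulting dense $G_\delta$ sets. Take two scenarios with equal $h$-signals under $u$, and let $\xi(\cdot),\vv(\cdot)$ correspond to them. Then
\begin{equation}\label{hall}
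[h](\xi(t),p,\vv(t))=0\quad\text{for all }p\in\PC,\text{ for almost all }t .
\end{equation}
Put $B=\{t\in I:G(\xi(t),\vv(t))>0\}$. We prove by induction that
\begin{equation}\label{ind}
\xi(t)\in D_k\quad\text{for almost all }t\in B.
\end{equation}
For $k=0$ this follows from the choice of $\rho$. Assume \eqref{ind} for a nonempty $D_k$, and put $B'=\{t\in B:\xi(t)\in\reg D_k\}$.

The set $B'$ has at most countably many isolated points. At any other point of $B'$ where $\dot\xi(t)$ exists, it is a limit of difference quotients between points of $\reg D_k$, so it is tangent to $\reg D_k$. Moreover $\dot\xi(t)\in\Phi(\xi(t),u(t),\vv(t))$ almost everywhere. Hence $\psi_k(\xi(t),u(t),\vv(t))=0$ almost everywhere on $B'$. The same holds almost everywhere on $B\setminus B'$, where $\xi(t)\in\sing D_k$. Outside $B$ the factor $G$ vanishes. So
$$
(G\psi_k)(\xi(t),u(t),\vv(t))=0\quad\text{for almost all }t\in I .
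$$
By the choice of $u$, the same is true with all $p\in\PC$ in place of $u(t)$. Together with \eqref{hall}, this shows that $\xi(t),\vv(t)$ satisfy \eqref{Ek} for almost all $t\in B'$. Thus $\xi(t)\in E_k$ for these $t$, and \eqref{ind} holds for $k+1$.

Since some $D_k$ is empty, $B$ has measure zero. In particular the two $g$-signals are equal.
\end{proof}

Next we pass from open-loop controls to feedbacks. Fix a problem, a sensor $h$ and a partition $\Delta$. We use the usual recursion over information sets (cf.\ \cite{BR}); what matters here is its semicontinuity. Let $A\subseteq\Sigma$ be nonempty and compact, and let $\eta\ge0$. For a control $u$ on $[t_*,\tau_i]$ and $u'\in\UC_{I_i}$, let $uu'$ be their concatenation. For $s\in A$ put
$$
A^h_i(s,uu',A,\eta)=\{s'\in A:\|y^h(s',uu')-y^h(s,uu')\|_{L_1(I_i)}\le\eta\}.
$$
Define functions with values in the extended real line by
\begin{align*}
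W^h_N(u,A,\eta)&=\max_{s\in A}J(s,u),\\
\widetilde W^h_i(u,u',A,\eta)&=\sup_{s\in A}W^h_{i+1}\bigl(uu',A^h_i(s,uu',A,\eta),\eta\bigr),\\
W^h_i(u,A,\eta)&=\inf_{u'\in\UC_{I_i}}\widetilde W^h_i(u,u',A,\eta).
\end{align*}
For $i=0$ the argument $u$ is omitted. The nonempty compact subsets of $\Sigma$ form a compact space in the Hausdorff metric. For a feedback $\UB$, let $u_s$ be the control it produces, step by step, from the exact signal of the scenario $s$.

\begin{lemma}\label{ldp}
The functions $W^h_i$ and $\widetilde W^h_i$ are nondecreasing in $A$ and jointly upper semicontinuous. Moreover,
\begin{equation}\label{dp}
\Gamma_h=\inf_\Delta W^h_0(\Sigma,0)=\inf_{\UB}\sup_{s\in\Sigma}J(s,u_s).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $h$ from $W$ and $A_i$.

1. Monotonicity follows by backward induction. The function $W_N$ is continuous. Suppose that $W_{i+1}$ is upper semicontinuous. Let $(u_k,u_k',A_k,\eta_k)\to(u,u',A,\eta)$ and $s_k\in A_k$, and put $C_k=A_i(s_k,u_ku_k',A_k,\eta_k)$. Every subsequence has a further subsequence along which $s_k\to s\in A$ and $C_k\to C$. Continuity of the signals gives $C\subseteq A_i(s,uu',A,\eta)$. Along this subsequence
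$$
\limsup_kW_{i+1}(u_ku_k',C_k,\eta_k)\le W_{i+1}(uu',C,\eta)\le\widetilde W_i(u,u',A,\eta).
$$
The points $s_k$ were arbitrary, so $\widetilde W_i$ is upper semicontinuous. So is its infimum $W_i$.

2. Let $W_0(\Sigma,0)<c$. By step 1, $W_0(\Sigma,2\eta)<c$ for some $\eta>0$. We construct a feedback that starts from $A^0=\Sigma$ and maintains the inequality $W_i(u,A^i,2\eta)<c$. At time $\tau_i$ it applies a control $u'$ with $\widetilde W_i(u,u',A^i,2\eta)<c$. Having received the signal $y$ on $I_i$, it puts
$$
A^{i+1}=\{s\in A^i:\|y-y^h(s,uu')\|_{L_1(I_i)}\le\eta\}.
$$
If this set is empty, the feedback continues arbitrarily. If it contains a scenario $s$, then it lies in $A_i(s,uu',A^i,2\eta)$, and the inequality is maintained. In a process with error $\eta$ the actual scenario belongs to every $A^i$, so its cost is less than $c$. Hence $\Gamma_h\le\inf_\Delta W_0(\Sigma,0)$.

3. Let a feedback with partition $\Delta$ satisfy $J(s,u_s)\le c$ for all $s\in\Sigma$. Let $A^i(s)$ be the set of scenarios whose signal under $u_s$ equals $y^h(s,u_s)$ on $[t_*,\tau_i]$. If $s'\in A^N(s)$, then $u_{s'}=u_s$, so $W_N(u_s,A^N(s),0)\le c$. If $i<N$ and $s'\in A^i(s)$, then $u_{s'}=u_s$ on $[t_*,\tau_{i+1}]$, and
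$$
A_i(s',u_s|_{[t_*,\tau_{i+1}]},A^i(s),0)=A^{i+1}(s').
$$
Backward induction gives $W_i(u_s|_{[t_*,\tau_i]},A^i(s),0)\le c$ for all $i$ and $s$. In particular $W_0(\Sigma,0)\le c$.

4. It remains to show that $J(s,u_s)\le\Gamma_h(\UB,\eta)$ for all $\UB$, $\eta>0$ and $s=(z,v,\nu)$. Approximate $\nu$ by ordinary disturbances $w_k$, keeping $z$, $v$, the control $u_s$ and the signal $y=y^h(s,u_s)$. For large $k$ we obtain processes with error $\eta$, and their costs tend to $J(s,u_s)$.
\end{proof}

\begin{lemma}\label{lgap}
If some mask of $h$ is not a mask of $g$, then $\Gamma_g=0<\Gamma_h$ in some problem.
\end{lemma}

\begin{proof}
Let $(M,\vv)$ be such a mask. Choose $\xi_*=(t_*,z_+,z_-)\in M$ and $p_*\in\PC$ so that, with $(v_+,v_-)=\vv(\xi_*)$, the vectors $g_\pm=g(t_*,z_\pm,p_*,v_\pm)$ differ. By \eqref{mask} the coordinate $t$ has no critical points on $M$, so $t_*<\vartheta$.

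1. Let $\pi$ be the orthogonal projection onto $\Tan(M,\xi_*)$. The restriction of $\pi$ to $M$ has a $C^1$ local inverse $\chi$ near a closed ball $O$ centred at $\pi\xi_*$, with $\chi(\pi\xi_*)=\xi_*$. On $O$ consider the inclusion
\begin{equation}\label{incl}
\dot\lambda\in\pi\Bigl(\Phi\bigl(\chi(\lambda),u(t),\vv(\chi(\lambda))\bigr)\cap\Tan(M,\chi(\lambda))\Bigr),\qquad\lambda(t_*)=\pi\xi_* .
\end{equation}
Its right-hand side is bounded, has nonempty convex compact values, and is upper semicontinuous in $(\lambda,u)$. For measurable $u(\cdot)$ it is therefore measurable in $t$. Inclusions with these properties have solutions from every interior point, up to the boundary of the domain \cite[\S5]{De}. The speed is bounded independently of the control. So there is an interval $I=[t_*,t^*]\subseteq T$ such that every solution on an initial part of $I$ extends to $I$, for every continuation of the control.

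Put $\xi(t)=\chi(\lambda(t))$. The vector $\dot\xi(t)$ is tangent to $M$, and $\pi$ is injective on $\Tan(M,\xi(t))$. Hence $\dot\xi(t)\in\Phi(\xi(t),u(t),\vv(\xi(t)))$ almost everywhere. Thus $\xi(t)=(t,x(t),x'(t))$, where $x,x'$ are motions under $u$, the disturbances $(v(t),v'(t))=\vv(\xi(t))$, and some $\nu,\nu'\in\NC_I$. By \eqref{mask} their $h$-signals are equal.

2. All these paths $\xi(\cdot)$ have a common Lipschitz constant and lie in the compact set $\chi(O)$. So the functions $v(\cdot)$ and $v'(\cdot)$ are equicontinuous. Let $\VB_+$ and $\VB_-$ be the uniform closures of the two families, and put $S_\pm=\{z_\pm\}\times\VB_\pm$. These sets are compact. They are disjoint, because the elements of $\VB_\pm$ are continuous and start at $v_\pm$, while $(z_+,v_+)\ne(z_-,v_-)$.

Let $S=S_+\cup S_-$. Take distinct $p_+,p_-\in\PC$ and a continuous function $\beta(x(t_*),v)\in[0,1]$ equal to $1$ on $S_+$ and to $0$ on $S_-$. Put
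\begin{equation}\label{bet}
\gamma(x,u,v)=\beta\,\|u-p_+\|_{L_1}+(1-\beta)\,\|u-p_-\|_{L_1}.
\end{equation}

3. Let $\kappa=\|g_+-g_-\|$. For small $\delta>0$, under the control $p_*$, the $g$-signal of every scenario in $S_\pm\times\NC_I$ stays within $\kappa/4$ of $g_\pm$ on $[t_*,t_*+\delta]$. If $\eta<\delta\kappa/4$, the mean of the received signal over this interval determines the sign. Applying the corresponding $p_\pm$ afterwards costs at most $\delta\diam\PC$. Hence $\Gamma_g=0$.

4. Given an $h$-feedback, solve \eqref{incl} successively on the intervals $I_i$. On each of them use the control that the feedback assigns to the common signal obtained so far. This gives scenarios $s_\pm\in S_\pm\times\NC_I$ with $u_{s_+}=u_{s_-}$. The sum of their costs is at least $|I|\,\|p_+-p_-\|$. By \eqref{dp}, $\Gamma_h\ge|I|\,\|p_+-p_-\|/2$.
\end{proof}

\subsection{Completion of the proof}

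Lemma \ref{lgap} gives (i)$\Rightarrow$(ii), Lemma \ref{ldim} gives (ii)$\Rightarrow$(iii), and Lemma \ref{lrec} gives (iii)$\Rightarrow$(iv).

Assume (iv), and fix a problem and a partition. Let $\rho$ bound all motions, and let $\VB$ be the projection of $S$ to $\VC_I$. Apply (iv) on $I_i$ to the compact set $\{\|z\|\le\rho\}\times\VB|_{I_i}$. We obtain a dense set of controls $u'\in\UC_{I_i}$ such that
$$
A^h_i(s,uu',A,0)\subseteq A^g_i(s,uu',A,0)\quad\text{for all }u,\ A\text{ and }s\in A .
$$
Suppose that $W^h_{i+1}\le W^g_{i+1}$ at $\eta=0$; this is true for $i+1=N$. For the controls $u'$ just found, monotonicity gives
$$
W^h_i(u,A,0)\le\widetilde W^h_i(u,u',A,0)\le\widetilde W^g_i(u,u',A,0).
$$
The last expression is upper semicontinuous in $u'$. Its infimum over a dense set is therefore $W^g_i(u,A,0)$. By induction $W^h_0(\Sigma,0)\le W^g_0(\Sigma,0)$, and \eqref{dp} gives (i).

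For semialgebraic data, Lemmas \ref{ldim} and \ref{lrec} hold without change for $\rho=\infty$. So the four conditions are equivalent to $D_{2n+2}=\varnothing$ for this one value. The set $\FC$ has a first-order description by Carath\'eodory's theorem. Closure, dimension, tangency, and the property of being locally a $C^1$ graph over a coordinate plane also have first-order descriptions. With rational coefficients, the Tarski--Seidenberg algorithm \cite{BPR} therefore computes the sets \eqref{alg} and decides whether the last one is empty.\qed

\section{Proofs of Theorems \ref{t2} and \ref{t3}}

\subsection{The proof of Theorem \ref{t2}}

If $h$ is not complete, use the construction of Lemma \ref{lgap} with $g=\mathrm x$. Then $z_+\ne z_-$, so $\beta$ can be taken to depend on $x(t_*)$ only. The cost \eqref{bet} is then regular, and $\Gq(z_\pm)=0$. Non-improvability fails for $G_0=\{z_+,z_-\}$ and $\VB=\VB_+\cup\VB_-$.

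Now let $h$ be complete. Under the same control and disturbance, motions depend on the initial state locally Lipschitz continuously, uniformly in both inputs. So $\Gq$ is finite and continuous. Consider the problem with $S=G_0\times\VB$ and the cost $\gamma(x,u)-\Gq(x(t_*))$. We must show that $\Gamma_h\le0$. By Theorem \ref{t1} it suffices to show that $\Gamma_{\mathrm x}\le0$, and by \eqref{dp} we may assume exact measurements. This is essentially the situation of \cite{Ser}. We give a short proof that uses the surrogate disturbance idea of that paper.

Fix $\eps>0$. For each $z\in G_0$ choose a quasi-strategy $\alpha_z$ that guarantees $\Gq(z)+\eps$. Let $X$ be the closure of the set of all motions from $G_0$, and take a uniform partition with step $\delta$. On each $I_i$ apply Lemma \ref{ltest} to $X|_{I_i}$, $\VB|_{I_i}$ and
$$
\Psi=\|f(t,x,p,v)-f(t,x,p,v')\|.
$$
This gives dense sets $\mathcal T_i\subseteq\UC_{I_i}$. On $I_i$ the feedback will always use a control from $\mathcal T_i$, and on $I_0$ it uses any such control.

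At time $\tau_i$, $i\ge1$, the controller knows $z=x(t_*)$ and the motion on $I_{i-1}$. It chooses $\bar v\in\VB|_{I_{i-1}}$ with $\dot x=f(t,x,u,\bar v)$ almost everywhere on $I_{i-1}$. Such a function exists, since the actual disturbance $v$ is one. By the choice of $\mathcal T_{i-1}$,
\begin{equation}\label{sur}
f(t,x(t),p,\bar v(t))=f(t,x(t),p,v(t))\quad\text{for all }p\in\PC,\text{ for almost all }t\in I_{i-1}.
\end{equation}
Let $\hat v$ be a fixed point of $\QC$ on $I_0$, and let $\hat v(t)=\bar v(t-\delta)$ on $I_i$. At time $\tau_i$ the function $\hat v$ is known up to $\tau_{i+1}$, and so is $\hat u=\alpha_z(\hat v)$. On $I_i$ the controller applies an element of $\mathcal T_i$ within $\delta^2$ of $\hat u$ in $L_1(I_i)$.

The following limits, as $\delta\to0$, are uniform over $G_0\times\VB$. First, $\|u-\hat u\|_{L_1}\le\delta(\diam\PC+|I|)\to0$. Second, by \eqref{sur} at time $t-\delta$, the equicontinuity of $X$ and the uniform continuity of $f$ on compact sets,
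$$
\operatorname*{ess\,sup}_{t\ge\tau_1}\ \max_{p\in\PC}\|f(t,x(t),p,\hat v(t))-f(t,x(t),p,v(t-\delta))\|\to0 .
$$
Third, $\int_{\tau_1}^{t^*}\|v(t-\delta)-v(t)\|\,dt\to0$, since $\VB$ is compact. Together these limits give
$$
\int_I\|f(t,x,u,v)-f(t,x,\hat u,\hat v)\|\,dt\to0 .
$$
By Gronwall's lemma, $x$ is uniformly close to $\hat x=x(\cdot;z,\hat u,\hat v)\in X$. The cost is regular and $\gamma(\hat x,\hat u)\le\Gq(z)+\eps$. Hence $\gamma(x,u)\le\Gq(z)+2\eps$ for small $\delta$.\qed

\subsection{The proof of Theorem \ref{t3}}

Put $q=d+me$ and $K=2n+2$. Condition \eqref{count} means that $rm\ge2q+1$. For $\zeta=(\theta,\Lambda)\in\R^d\times\R^{e\times m}=\R^q$ put
$$
a_j(t,x,\zeta)=b_j(t,x,\theta)+\sum_{l=1}^e\Lambda_{lj}c_l(t,x),\qquad j\in1..m .
$$
For $t\in T$ and admissible $\theta$ these $m$ vectors are linearly independent, whatever $\Lambda$ is.

1. Let $h\in\HC$ be incomplete. By Theorem \ref{t1} and Lemma \ref{ldim}, it has a definable mask $M$ on which $x\ne x'$. Fix $m+1$ affinely independent points of $\PC$. For each of them, \eqref{mask} provides values $w,w'\in\co\RC$ that give a tangent vector. By (T3) we may shrink $M$ so that $M$, $\vv$ and these values are of class $C^{K+1}$.

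Take linear combinations of the $m+1$ tangent vectors with coefficients of sum zero. The drift cancels, and we obtain $C^{K+1}$ maps $\zeta,\zeta':M\to\R^q$ such that the vectors
\begin{equation}\label{tang}
\bigl(0,\ a_j(t,x,\zeta),\ a_j(t,x',\zeta')\bigr),\qquad j\in1..m,
\end{equation}
are tangent to $M$. Follow an integral curve of the first of these fields. Along it $t$ is constant, and
\begin{equation}\label{curve}
\frac{dx}{ds}=a_1(t,x,\zeta(s)),\qquad\frac{dx'}{ds}=a_1(t,x',\zeta'(s)).
\end{equation}
Since $h(x)=h(x')$ on $M$, tangency of \eqref{tang} shows that the functions
$$
\varphi_j(s)=Dh(x(s))\,a_j(t,x(s),\zeta(s))-Dh(x'(s))\,a_j(t,x'(s),\zeta'(s))
$$
vanish identically. Their derivatives of orders less than $K$ at $s=0$ do not change if we replace $\zeta,\zeta'$ by their Taylor polynomials of degree $K-1$, both here and in \eqref{curve}.

2. Let $\Omega$ be the set of tuples $\omega=(t,z,z',\zeta(\cdot),\zeta'(\cdot))$ in which $z\ne z'$, the functions $\zeta,\zeta'$ are polynomials of degree less than $K$, and the vectors $a_j(t,z,\zeta(0))$ are independent. It is an open subset of $\R^{2n+1+2qK}$. Solve \eqref{curve} from $z,z'$ and put
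$$
\mathcal L(\omega)h=\bigl(\varphi_j^{(k)}(0)\bigr)_{j\in1..m,\ k\in0..(K-1)}\in\R^{rmK}.
$$
This expression is smooth in $\omega$ and linear in $h$. It involves only the $K$-jets of $h$ at $z$ and $z'$. By step 1, every incomplete $h$ satisfies $\mathcal L(\omega)h=0$ for some $\omega\in\Omega$.

We claim that $\mathcal L(\omega):\HC\to\R^{rmK}$ is onto. Write $a_j(s)=a_j(t,x(s),\zeta(s))$. The map
$$
(s,\sigma_2,\dots,\sigma_m,\varrho)\mapsto x(s)+\sum_{j\ge2}\sigma_ja_j(s)+\varrho,\qquad\varrho\perp a_1(0),\dots,a_m(0),
$$
defines smooth coordinates near $z$. Given $\R^r$-valued polynomials $P_1,\dots,P_m$, define in these coordinates
$$
h_1=\int_0^sP_1(\tau)\,d\tau+\sum_{j\ge2}\sigma_jP_j(s).
$$
Then $Dh_1(x(s))a_j(s)=P_j(s)$ for all $j$. Take an affine function $\mu$ with $\mu(z)=1$ and $\mu(z')=0$. Let $h$ be the product of $\mu^{K+1}$ and the Taylor polynomial of degree $K$ of $h_1/\mu^{K+1}$ at $z$. Its degree is at most $2K+1=4n+5$. It has the $K$-jet of $h_1$ at $z$ and the zero $K$-jet at $z'$. Hence $\mathcal L(\omega)h=(P_j^{(k)}(0))$, which proves the claim.

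3. It follows that $\{(\omega,h):\mathcal L(\omega)h=0\}$ is a smooth manifold of dimension
$$
\dim\HC+2n+1+(2q-rm)K .
$$
Under \eqref{count} this is less than $\dim\HC$. The projection of the manifold to $\HC$ therefore has measure zero, and it contains all incomplete sensors.

4. Suppose now that \eqref{count} fails, so that $m(r-2e)\le2d$. Choose $r\times e$ matrices $C_0,C_1$ whose columns together span a space of dimension $\min\{r,2e\}$. The matrices $C_0\Lambda-C_1\Lambda'$ form a subspace of $\R^{r\times m}$ of codimension at most $2d$. So there are linear maps $B_0,B_1:\R^d\to\R^{r\times m}$ for which the map
\begin{equation}\label{onto}
(\zeta,\zeta')\mapsto B_0(\theta)+C_0\Lambda-B_1(\theta')-C_1\Lambda'
\end{equation}
is onto. Let $x=(y,\sigma,\varrho)\in\R^r\times\R^m\times\R^e$. Let $u$, $v=\theta$ and $w$ have all their components in $[-1,1]$, and consider the nondegenerate system
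$$
\dot y=(1-\sigma_1)\bigl(B_0(\theta)u+C_0w\bigr)+\sigma_1\bigl(B_1(\theta)u+C_1w\bigr),\qquad\dot\sigma=u,\qquad\dot\varrho=w .
$$
Put $h_0(x)=y$, $z=0$ and $z'=(0,\mathbf e_1,0)$. At $(h,x,x')=(h_0,z,z')$ the equations
$$
Dh(x)\,a_j(x,\zeta)=Dh(x')\,a_j(x',\zeta'),\qquad j\in1..m,
$$
say that \eqref{onto} vanishes. By the implicit function theorem they have a solution $(\zeta,\zeta')$ that is continuous in $(h,x,x')$ near this point and equals zero at it.

For $h$ near $h_0$, the equation $h(x)=h(x')$ defines a nonempty manifold in a small neighbourhood of $(z,z')$, disjoint from the diagonal. Let $M$ be its product with $(t_0,\vartheta)$, and let $\vv=(\theta,\theta')$. For $p\in\PC$ take $w=\Lambda p$ and $w'=\Lambda'p$. All these values are admissible if the neighbourhoods are small. They give the vector
$$
\Bigl(1,\ \sum_jp_ja_j(x,\zeta),\ \sum_jp_ja_j(x',\zeta')\Bigr),
$$
which is tangent to $M$. So $(M,\vv)$ is a mask, and no sensor near $h_0$ is complete.\qed

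\end{document}
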